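# A SHORT PROOF OF THE 7.18-APPROXIMATION FOR THE MINIMUM LATENCY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Archer, Levin, and Williamson proved that the metric minimum latency problem on $n$ nodes has a deterministic $2\gamma$-approximation algorithm that makes $O(n\log n)$ calls to the Goemans–Williamson prize-collecting Steiner tree (PCST) algorithm. Here $\gamma\approx 3.5912$ solves $\gamma\ln\gamma=\gamma+1$. We give a short proof of this theorem, which also lowers the number of calls to $O(\sqrt n\log n)$. The algorithm runs the subroutine on a fixed geometric sequence of penalties and concatenates some of the resulting trees. Its analysis rests on the arithmetic–geometric mean inequality and one telescoping integral. It needs no search for critical penalties, no phantom trees, no random bucketing, and no preprocessing of the instance. The only facts taken without proof are the standard guarantee and running time of the subroutine.

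**Key words.** minimum latency problem, approximation algorithm, prize-collecting Steiner tree, Lagrangian relaxation

**AMS subject classifications.** 68W25, 90C27, 90C59

## 1. Introduction

An instance of the *minimum latency problem* (MLP) is a metric space on $n\ge2$ nodes, one of which is the root $r$. A tour leaves $r$ and visits every node, and the *latency* of a node is the length of the tour up to that node. We seek a tour for which the sum of the latencies is as small as possible, and we write $OPT$ for this minimum. The problem is NP-hard even in tree metrics [17].

Blum et al. [4] obtained the first constant approximation ratio, by concatenating subtours that cover more and more nodes. Goemans and Kleinberg [9] chose the subtours by a shortest path computation. They showed that if one has a $\beta$-approximate minimum rooted tree on $k$ nodes for every $k$, then one obtains ratio $\beta\gamma$, where $\gamma\approx3.5912$ is defined by
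$$\gamma\ln\gamma=\gamma+1 .$$
Archer, Levin, and Williamson (ALW) [2] discovered that the trees returned by the prize-collecting Steiner tree (PCST) algorithm of Goemans and Williamson [10] are enough, although their sizes cannot be prescribed. Their main theorem [2, Theorems 4.7 and 6.1] gives a deterministic algorithm with ratio $2\gamma\approx7.18$ whose running time is dominated by $O(n\log n)$ PCST calls.

Chaudhuri et al. [5] lowered the ratio to $\gamma$ by using a stronger subroutine, and also noted ways to accelerate these algorithms. Archer and Blasiak [1] reached 3.03 on tree metrics through prize-collecting strolls. Post and Swamy [16] and Dezfuli et al. [7] found simpler routes to the stronger subroutine. To pass from that subroutine to a tour, however, Post and Swamy still invoke the theorems of Goemans–Kleinberg and ALW [16, Theorem 2.1]. The recent treatment by Griesbach, Hommelsheim, and Klimm [12] also follows the ALW argument.

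This paper replaces that argument. We prove that $O(\sqrt n\log n)$ PCST calls suffice for a deterministic algorithm with ratio $(2-\frac1{n-1})\gamma$, which contains the main theorem of ALW. With the subroutine of [16] or [7], the same proof gives ratio $\gamma$. Table 1 also lists some secondary results of [2] that follow with little extra work. We do not treat the randomized or strongly polynomial algorithms that [2] gives for the weighted problem.

**Table 1.** *Numbers of PCST calls. Here $0<\epsilon\le1$, and $W$ is the sum of the node weights, which are positive integers.*

| Version | Ratio | ALW [2] | This paper |
|---|---|---|---|
| Deterministic (main theorem) | $2\gamma$ | $O(n\log n)$ | $O(\sqrt n\log n)$ |
| Deterministic | $(2-\frac1{n-1})\gamma$ | $O(n^3)$ | $O(\sqrt n\log n)$ |
| Deterministic | $2\gamma(1+\epsilon)$ | $O(\epsilon^{-1}\log^2n)$ | $O(\epsilon^{-1/2}\log n)$ |
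| Randomized | $2\gamma$ in expectation | $O(\log^2n)$ | $O(\log^2n)$ |
| Weighted, deterministic | $2\gamma$ | $O(n\log^2W)$ | $O(\sqrt n\log W)$ |

Several ingredients come from earlier work. The cost assigned to a concatenation, the shortest path computation, and the constant $\gamma$ are due to Goemans and Kleinberg, and our integration against $dy/y$ plays the role of their random shift. The direct use of PCST trees is the idea of ALW, building on [6], and Lemma 4.3 is our counterpart of their concave quadratic. A bound in terms of an integral appears in [16, Corollary 2.2], where it is deduced from the older theorems. Geometric spacing in the number or weight of unvisited nodes is used in [3, 13]. Minimizing a product of two costs through a family of linear problems [11, 15] and trying a geometric grid of multipliers [14] are established devices. What we add is the inequality (7) for the optimal concatenation cost, through which one computation yields the whole guarantee.

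Section 2 explains the idea. Sections 3 and 4 contain the algorithm and the complete proof. Sections 5 and 6 give the randomized and weighted variants, which the main theorem does not need, and section 7 closes with some remarks.

## 2. Intuition and overview

The proof in [2] has five parts beyond the conversion of trees into a tour.

1. For each size $k$, a binary search finds two nearby penalties whose trees have sizes on either side of $k$.
2. The two dual solutions are combined to show that interpolated costs give valid lower bounds.
3. The interpolated "phantom" trees are treated as real, and random bucketing produces a good concatenation.
4. An exchange argument shows that the best concatenation uses no phantom tree.
5. Nodes near the root are handled separately, to keep the searches short.

We study instead a single function. Let $D(x)$ be the cost of the best concatenation of our trees when $x$ customers are waiting at the start. Suppose that the optimal tour has $y$ nodes left at time $t(y)$. Take the best concatenation for $y$ customers, and put one more tree in front of it to get a concatenation for $\gamma y$ customers.

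The increase in cost depends on the new tree only through a product, with one factor involving its length and the other the number of nodes it misses. The PCST guarantee bounds a weighted sum of these two factors. For the right penalty, the arithmetic–geometric mean inequality turns that into a bound on the product, namely
$$D(\gamma y)-D(y)\le(1+\gamma)\,y\cdot 2t(y).$$
Divide by $y$ and integrate. The left side telescopes to at least $D(n-1)\ln\gamma$, and the right side is at most $2(1+\gamma)OPT$. This is the ratio $2\gamma$.

We do not know the right penalty, so we try a geometric grid. A relative error of $\delta$ in the penalty costs only $O(\delta^2)$ in the product, which explains the $\sqrt n$.

## 3. The algorithm

Put $N=n-1$, and let $R>0$ be the largest distance from $r$ to a node. All trees contain $r$. For a tree $T$, let $c(T)$ be its length and $u(T)$ the number of nodes it misses. Running times count arithmetic operations.

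We use the following published result. The bound is established in the proof of [10, Theorem 4.1], combined with weak duality; see also [6]. The running time is from [8].

**Theorem 3.1** (see [10, 8]). *Let $\beta=2-\frac1{n-1}$. Given penalties $p_v\ge0$, the PCST algorithm finds in $O(n^2)$ time a tree $T$ such that, for every tree $T'$,*
$$c(T)+\beta\sum_{v\notin T}p_v\le\beta\Big(c(T')+\sum_{v\notin T'}p_v\Big).$$

For $\lambda>0$, let $T(\lambda)$ be the tree returned when every penalty is $\lambda/\beta$. Then
$$c(T(\lambda))+\lambda\,u(T(\lambda))\le\beta\,c(P)+\lambda\,u(P)\qquad\text{for every path $P$ starting at $r$.}\tag{1}$$
From now on, $T(\lambda)$ may come from any subroutine that satisfies (1) for some $\beta\in[1,2]$.

A *chain* is a nonempty sequence of trees $\sigma=(T_1,\dots,T_m)$ in which $T_m$ is spanning. Repetitions are allowed. Its *cost at* $x\ge0$ is
$$f_\sigma(x)=\sum_{i=1}^m c(T_i)\,(u_{i-1}+u_i),\qquad\text{where } u_0=x\text{ and }u_i=u(T_i).\tag{2}$$

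The algorithm has a parameter $\delta\in(0,1]$.

1. Let $\lambda_0=R/(20N^2)$ and $\lambda_j=(1+\delta)^j\lambda_0$. Compute $T(\lambda_0),T(\lambda_1),\dots$, stopping at the first spanning tree $T(\lambda_J)$. Let $\mathcal F$ be the set of trees obtained.
2. Find a chain $\sigma$ of trees from $\mathcal F$ that minimizes $f_\sigma(N)$.
3. For each tree of $\sigma$ in turn, follow an Euler circuit of the doubled tree from $r$ back to $r$. Use the direction that gives the newly visited nodes the smaller total latency. Finally, shortcut repeated visits.

Every path through all the nodes has length at most $2NR$, so (1) forces $u(T(\lambda))=0$ once $\lambda>4NR$. Hence $J=O(\delta^{-1}\log n)$.

If a chain has $u_i\ge u_{i-1}$ for some $i\ge2$, then deleting $T_i$ leaves a chain whose cost is no larger at any $x$. So only the finitely many chains with $u_1>\dots>u_m$ matter. By (2), step 2 is then a shortest path computation in an acyclic graph on $\mathcal F$ and a source. Steps 2 and 3 take $O(J^2+nJ)$ time.

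## 4. Bounding the latency

We first check that the cost of a chain bounds the latency of its tour. We then compare the trees of $\mathcal F$ with an optimal tour, and finally bound the cost of the best chain.

**Lemma 4.1** (see [9]). *Step 3 turns any chain $\sigma$ into a tour of total latency at most $f_\sigma(N)$.*

*Proof.* Let $v_i\le u_i$ be the number of nodes still unvisited after $i$ circuits, with $v_0=u_0=N$. Circuit $i$ adds $2c(T_i)$ to the latency of each of these $v_i$ nodes. A node reached after distance $a$ in one direction of the circuit is reached within distance $2c(T_i)-a$ in the other. So in the better direction, the circuit adds at most $c(T_i)$ on average to the latencies of the $v_{i-1}-v_i$ new nodes. Its total contribution is at most
$$c(T_i)(v_{i-1}+v_i)\le c(T_i)(u_{i-1}+u_i).$$
Shortcutting increases no latency. ∎

Fix an optimal tour. For $k=0,\dots,N$, let $t(k)$ be the length of its initial path that misses exactly $k$ nodes. Then $t(N)=0$, $\sum_kt(k)=OPT$, and $t(0)\ge\max\{R,\,OPT/N\}$. Extend $t$ to $[0,N]$ linearly between consecutive integers, so that $\int_0^Nt(y)\,dy=OPT-t(0)/2$. We give back half of this saving by defining
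$$L(y)=\beta\Big(t(y)+\frac{t(0)}{4N}\Big),$$
for which
$$\int_0^NL(y)\,dy=\beta\Big(OPT-\frac{t(0)}4\Big)\le\Big(1-\frac1{4N}\Big)\beta\,OPT.\tag{3}$$

**Observation 4.2.** *For all $y\in[0,N]$ and $\lambda>0$,*
$$c(T(\lambda))+\lambda\,u(T(\lambda))\le L(y)+\lambda y\qquad\text{and}\qquad L(y)\ge5N\lambda_0 .\tag{4}$$

Indeed, (1) gives the first inequality at integers $y$, even with $\beta t(y)$ in place of $L(y)$, and convex combinations give it in between. The second holds because $L(y)\ge R/(4N)$.

The next lemma passes from sums to products. Write $\eta=\delta^2/4$.

**Lemma 4.3.** *For all $y\in[0,N]$, $x\in(0,4N]$, and $s\ge0$, some $T\in\mathcal F$ satisfies*
$$(c(T)+s)(u(T)+x)\le(1+\eta)(L(y)+s)(y+x).$$

*Proof.* Put $A=L(y)+s$ and $B=y+x\le 5N$. By (4), $A/B\ge\lambda_0$, so there is a $j\ge0$ with $\lambda_j=\theta A/B$ and $1\le\theta\le1+\delta$. Let $T=T(\lambda_{\min\{j,J\}})$. Then
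$$c(T)+\lambda_ju(T)\le L(y)+\lambda_jy .$$
For $j\le J$ this is (4). For $j>J$ it follows from (4) at $\lambda_J$, because $u(T)=0$. Adding $s+\lambda_jx$ to both sides gives
$$(c(T)+s)+\lambda_j(u(T)+x)\le A+\lambda_jB=(1+\theta)A .$$
By the arithmetic–geometric mean inequality,
$$(c(T)+s)(u(T)+x)\le\frac{(1+\theta)^2A^2}{4\lambda_j}=\Big(1+\frac{(\theta-1)^2}{4\theta}\Big)AB\le(1+\eta)AB.\qquad∎$$

Let $D(x)$ be the minimum of $f_\sigma(x)$ over all chains of trees from $\mathcal F$. As noted in section 3, this is a minimum of finitely many nonnegative, nondecreasing affine functions. So $D$ is nondecreasing, continuous, and piecewise linear. The chain consisting of $T(\lambda_J)$ alone shows that $0\le D(x)\le c(T(\lambda_J))\,x$. Thus $D(0)=0$ and $D(x)/x$ is bounded.

**Theorem 4.4.** *The cost $D(N)$ of the chain found in step 2 satisfies*
$$(1-\gamma\eta)\,D(N)\le\gamma(1+\eta)\int_0^NL(y)\,dy.\tag{5}$$

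*Proof.* Let $\sigma$ be a chain whose first tree has length $s$. By (2), $f_\sigma$ is affine with slope $s$. Let $T\sigma$ be the chain obtained by putting a tree $T$ in front of $\sigma$. Then, for all $x,y\ge0$,
$$
\begin{aligned}
f_{T\sigma}(x)-f_\sigma(y)&=c(T)(x+u(T))+s\,(u(T)-y)\\
&=(c(T)+s)(u(T)+x)-s\,(y+x).
\end{aligned}\tag{6}
$$

Now let $y\in(0,N)$ be a point at which $D$ is differentiable, and let $\sigma$ attain $D(y)$. Since $f_\sigma\ge D$ with equality at $y$, we have $s=D'(y)$. Take $x=\gamma y\le4N$, and take $T$ from Lemma 4.3. As $D(\gamma y)\le f_{T\sigma}(\gamma y)$, identity (6) gives
$$\frac{D(\gamma y)-D(y)}{y}\le(1+\gamma)\big((1+\eta)L(y)+\eta D'(y)\big).\tag{7}$$

Integrate (7) over $(0,N)$. Substituting $z=\gamma y$ in the first term, the left side becomes
$$\int_0^{\gamma N}\frac{D(z)}z\,dz-\int_0^{N}\frac{D(z)}z\,dz=\int_N^{\gamma N}\frac{D(z)}z\,dz\ \ge\ D(N)\ln\gamma=\frac{1+\gamma}{\gamma}\,D(N).$$
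The right side becomes $(1+\gamma)\big((1+\eta)\int_0^NL(y)\,dy+\eta D(N)\big)$. Rearranging gives (5). ∎

It remains to choose $\delta$.

**Theorem 4.5.** *Given a subroutine satisfying (1) with $\beta\in[1,2]$, the algorithm with $\delta=1/\lceil\sqrt{5N}\,\rceil$ finds a tour of total latency at most $\beta\gamma\,OPT$. It uses $O(\sqrt n\log n)$ calls and $O(n^{3/2}\log n)$ further time.*

*In particular, the MLP has a deterministic approximation algorithm with ratio $(2-\frac1{n-1})\gamma<2\gamma$ that makes $O(\sqrt n\log n)$ PCST calls and runs in $O(n^{5/2}\log n)$ time.*

*Proof.* We have $5\eta\le1/(4N)$. Since $\gamma<4$, we also have $(1+\eta)(1-5\eta)\le1-4\eta\le1-\gamma\eta$, and the last quantity is positive. Hence (3) and (5) give $D(N)\le\beta\gamma\,OPT$, and Lemma 4.1 bounds the latency. The bounds on calls and time follow from $J=O(\delta^{-1}\log n)$ and Theorem 3.1. ∎

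This completes the proof of the main theorem. We record three consequences.

**Corollary 4.6.** *For $0<\epsilon\le1$, the same subroutine gives ratio $\beta\gamma(1+\epsilon)$ with $O(\epsilon^{-1/2}\log n)$ calls.*

*Proof.* Take $\delta=1/\lceil\sqrt{3/\epsilon}\,\rceil$, so that $\eta\le\epsilon/12$. Then $(1+\epsilon)(1-\gamma\eta)\ge(1+\epsilon)(1-\epsilon/3)\ge1+\eta$. Apply (3), (5), and Lemma 4.1. ∎

*Remark 4.7.* There are polynomial-time subroutines that satisfy (1) with $\beta=1$; see [16, Theorem 3.2(ii)] and [7, Theorem 3.1]. With either one, Theorem 4.5 gives the ratio $\gamma$ first obtained in [5].

*Remark 4.8.* Theorem 4.5 also yields the guarantee for ALW's own algorithm [2, Theorem 4.7]. That algorithm applies steps 2 and 3 to a family of trees that includes sizes $1$ and $n$. The lengths of these trees, interpolated linearly to any size $k$, are at most $\beta$ times the length of the shortest tree on $k$ nodes. By averaging, the member of the family that minimizes $c(T)+\lambda u(T)$ satisfies (1). Using this member as $T(\lambda)$ shows that the family contains a chain with $f_\sigma(N)\le\beta\gamma\,OPT$. This holds for every $\beta\ge1$, since we used $\beta\le2$ only to count calls.

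## 5. Fewer calls by randomization

Identity (6) also gives the randomized result of [2, Theorem 7.3]. We build one chain from back to front, using a random shift as in [9]. As in those papers, we allow a uniform real random number.

**Theorem 5.1.** *Given a subroutine satisfying (1) with $\beta\in[1,2]$, a randomized algorithm finds a tour of expected total latency at most $\beta\gamma\,OPT$ with $O(\log^2n)$ calls.*

*Proof.* We first show that, given a chain $\sigma$ and $y\in(0,N]$, we can use $O(\log n)$ calls to find a tree $T$ with
$$f_{T\sigma}(\gamma y)\le f_\sigma(y)+(1+\gamma)\,y\,L(y).\tag{8}$$
Let $s$ be the length of the first tree of $\sigma$, and put $x=\gamma y$. Call a number $z>0$ *good* if, for $\lambda=(z+s)/(y+x)$, the tree $T=T(\lambda)$ satisfies $c(T)+\lambda u(T)\le z+\lambda y$. One call tests this. By the argument for Observation 4.2, every positive $z\ge\beta t(y)$ is good. In particular, $4NR$ is good.

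Let $h=R/(4N)$. Bisect over the multiples of $h$ in $[0,4NR]$, keeping the upper end good and the lower end either zero or not good. After $O(\log n)$ calls we have a good $z\le\beta t(y)+h\le L(y)$. For its tree, the computation in Lemma 4.3 with $A=z+s$ and $\theta=1$ gives
$$(c(T)+s)(u(T)+x)\le(z+s)(y+x).$$
Now (6) gives (8).

Draw $U$ uniformly from $[0,1)$ and set $y_i=N\gamma^{U-i}$. Let $m=O(\log n)$ be the least integer with $N\gamma^{1-m}\le1/(4N)$. Start with the chain consisting of the spanning star at $r$, whose cost at $y_m$ is at most $NRy_m\le R/4$. Apply (8) with $y=y_m,y_{m-1},\dots,y_1$ in turn. Since $y_0\ge N$, the final chain $\sigma$ satisfies
$$f_\sigma(N)\le\frac R4+(1+\gamma)\sum_{i=1}^my_iL(y_i).$$
The variable $y_i$ has density $1/(y\ln\gamma)$ on $[N\gamma^{-i},N\gamma^{1-i})$. Hence, by the equality in (3) and $t(0)\ge R$,
$$E[f_\sigma(N)]\le\frac R4+\gamma\int_0^NL(y)\,dy\le\beta\gamma\,OPT .$$
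Lemma 4.1 finishes the proof. ∎

## 6. The weighted problem

Suppose that each node $v$ has a positive integer weight $w_v$, and that we minimize the weighted sum of the latencies. Let $W=\sum_vw_v\ge n$.

**Theorem 6.1.** *With positive integer weights, the weighted MLP has a deterministic $2\gamma$-approximation algorithm that makes $O(\sqrt n\log W)$ PCST calls.*

*Proof.* Let $u(T)$ now be the weight that $T$ misses, and let $N=W-w_r$. Theorem 3.1 with $p_v=\lambda w_v/\beta$ gives (1), with $\beta\le2-1/n$. Run the algorithm with
$$\lambda_0=\frac{R}{10nN^2},\qquad\delta=\frac1{\lceil\sqrt{5n}\,\rceil},$$
orienting each circuit by weighted latency. Step 1 stops at the latest when $\lambda_j>4nR$, so it makes $O(\sqrt n\log W)$ calls. Lemma 4.1 holds with weights in place of counts.

Let $t(y)$ be the length of the shortest initial path of an optimal tour that misses weight at most $y$. Each node $v\ne r$ accounts for an interval of length $w_v$ on which $t$ equals its latency, so $\int_0^Nt(y)\,dy=OPT\ge R$. The function $L(y)=\beta t(y)+R/(2nN)$ satisfies (4), and
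$$\int_0^NL(y)\,dy\le\Big(2-\frac1{2n}\Big)OPT\le(1-5\eta)\,2\,OPT .$$
The proofs of Lemma 4.3 and Theorem 4.4 use only (4) and the integrability of $L$. So (5) holds, and $D(N)\le2\gamma\,OPT$ follows as in Theorem 4.5. ∎

## 7. Concluding remarks

The proof sees the subroutine only through inequality (1). It does not use dual solutions, and it assumes nothing about how $T(\lambda)$ varies with $\lambda$. The penalties in section 3 depend only on $n$, $R$, and $\delta$, so one may also make all the calls in parallel, up to the first penalty above $4NR$.

The factor $\sqrt n$ arises from fitting a loss of order $\delta^2$ into the slack of order $1/n$ in (3). Corollary 4.6 and Theorem 5.1 avoid it by giving up an $\epsilon$ or by randomizing. Our argument does not settle whether a deterministic algorithm can reach ratio exactly $\beta\gamma$ with polylogarithmically many calls to an arbitrary subroutine satisfying (1).

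## References

[1] A. Archer and A. Blasiak, *Improved approximation algorithms for the minimum latency problem via prize-collecting strolls*, in Proc. 21st ACM-SIAM Symposium on Discrete Algorithms, 2010, pp. 429–447.

[2] A. Archer, A. Levin, and D. P. Williamson, *A faster, better approximation algorithm for the minimum latency problem*, SIAM J. Comput., 37 (2008), pp. 1472–1498.

[3] S. Arora and G. Karakostas, *Approximation schemes for minimum latency problems*, SIAM J. Comput., 32 (2003), pp. 1317–1337.

[4] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan, and M. Sudan, *The minimum latency problem*, in Proc. 26th ACM Symposium on Theory of Computing, 1994, pp. 163–171.

[5] K. Chaudhuri, B. Godfrey, S. Rao, and K. Talwar, *Paths, trees, and minimum latency tours*, in Proc. 44th IEEE Symposium on Foundations of Computer Science, 2003, pp. 36–45.

[6] F. A. Chudak, T. Roughgarden, and D. P. Williamson, *Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation*, Math. Program., 100 (2004), pp. 411–421.

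[7] S. Dezfuli, Z. Friggstad, I. Post, and C. Swamy, *Combinatorial algorithms for rooted prize-collecting walks and applications to orienteering and minimum-latency problems*, arXiv:2111.07414, 2021.

[8] H. N. Gabow and S. Pettie, *The dynamic vertex minimum problem and its application to clustering-type approximation algorithms*, in Proc. 8th Scandinavian Workshop on Algorithm Theory, Lecture Notes in Comput. Sci. 2368, Springer, 2002, pp. 190–199.

[9] M. Goemans and J. Kleinberg, *An improved approximation ratio for the minimum latency problem*, Math. Program., 82 (1998), pp. 111–124.

[10] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24 (1995), pp. 296–317.

[11] V. Goyal, L. Genc-Kaya, and R. Ravi, *An FPTAS for minimizing the product of two non-negative linear cost functions*, GSIA Working Paper 2008-E16, Tepper School of Business, 2008.

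[12] S. M. Griesbach, F. Hommelsheim, and M. Klimm, *Approximation algorithms for discounted graph search with norm objectives*, arXiv:2607.11301, 2026.

[13] S. M. Griesbach, F. Hommelsheim, M. Klimm, and K. Schewior, *Improved approximation algorithms for the expanding search problem*, arXiv:2301.03638, 2023.

[14] P. Halffmann, S. Ruzika, C. Thielen, and D. Willems, *A general approximation method for bicriteria minimization problems*, arXiv:1701.02989, 2017.

[15] W. Kern and G. J. Woeginger, *Quadratic programming and combinatorial minimum weight product problems*, Math. Program., 110 (2007), pp. 641–649.

[16] I. Post and C. Swamy, *Linear-programming based approximation algorithms for multi-vehicle minimum latency problems*, in Proc. 26th ACM-SIAM Symposium on Discrete Algorithms, 2015; theorem numbers refer to arXiv:1411.4573.

[17] R. Sitters, *The minimum latency problem is NP-hard for weighted trees*, in Proc. 9th Conference on Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 2337, Springer, 2002, pp. 230–239.
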